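\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\Real}{\mathbb R}
\newcommand{\bbf}{\mathfrak{f}}
\newcommand{\bbg}{\mathfrak{g}}
\newcommand{\bbh}{\mathfrak{h}}
\newcommand{\hbbh}{\hat{\mathfrak{h}}}
\newcommand{\calg}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\ex}{\mathbb E}

\title{On the Invariance of Gaussian Distributions under\\ Hamiltonian Monte Carlo: a Proof by Cancellation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Lu and Nowicki that a Gaussian Hamiltonian Monte Carlo (GHMC) operator preserves the family of Gaussian distributions and contracts their parameters by explicit formulae. The characteristic function of the output contains a factor that does not depend on the input. Since the target is a fixed point, this factor can be cancelled without being computed. The argument applies to every integration time and does not need commuting covariance matrices.
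\end{abstract}

\section{Introduction}
\label{sec:intro}

Hamiltonian Monte Carlo (HMC)~\cite{duane} samples from a \emph{target} density whose normalizing constant is unknown. Each step draws a momentum from an \emph{auxiliary} density, follows a Hamiltonian motion for some time, and discards the momentum. With large data sets the exact potential energy is often replaced by a random estimate~\cite{chen}, so that the target changes from step to step. To follow such an iteration one needs to know what a single step does to a distribution. When the target, the auxiliary and the input are Gaussian, the answer is the main theorem of Lu and Nowicki~\cite[Theorem~1]{LN}: the output is Gaussian, and the deviations of its mean and covariance from those of the target are contracted by a matrix cosine. The purpose of this paper is to simplify the proof.

The proof in~\cite{LN} evaluates the integral defining the step by completing a square, which takes several pages of identities between non-commuting matrices. The shortest earlier route known to us treats HMC as an autoregression. One decouples the motion into harmonic oscillators~\cite[Sec.~4.2]{blanes}, solves them, computes the variance injected by the momentum, and adds variances. This is done for a deterministic starting point in~\cite[Sec.~3.1]{apers}; see also~\cite{norton,gouraud} for discretized motions. To reach the statement of~\cite{LN}, one also identifies their integral operator with this Markov chain, using the preservation of volume.

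Our proof of Theorem~\ref{thm:main} consists of one substitution and one division. It keeps from the autoregressive route only the coefficient of the position. The decoupling, the rest of the solution, the injected variance and the preservation of volume all become unnecessary, and the contraction formulae appear directly, for arbitrary covariance matrices. The ideas that we combine are familiar. Proposition~\ref{prop:motion} is the synchronous coupling identity, see~\cite{vishnoi} and~\cite[Lemma~1]{wang}. Comparison of an autoregression with its stationary law is a standard device, see, e.g.,~\cite[Sec.~4]{gouraud}, and the corresponding factorization of the stationary law is known as operator self-decomposability, see~\cite{applebaum}. Our contribution is the observation that here conservation of energy supplies the stationary law in advance, so that the comparison can replace the calculation of the step.

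\medskip
The paper has two further sections. In Sec.~\ref{sec:GHMC} we define the operator and prove Theorem~\ref{thm:main} by means of the identity in Lemma~\ref{lem:ratio}. In Sec.~\ref{sec:random}, which is not needed for that proof, we recover the limit laws of~\cite{LN} for random targets under an explicit moment condition.

\section{The HMC Operator with Gaussian Target and Auxiliary}
\label{sec:GHMC}

We begin with the operator and the two properties of the motion that will be used. The theorem, its proof and its consequences follow.

\subsection{The operator in $\Real^d$}

We use the formulation of~\cite{GLN,LN}. Let the target $\bbf$ and the auxiliary $\bbg$ be smooth positive probability densities on $\Real^d$, and let $\cH(Q,P)=-\log(\bbf(Q)\bbg(P))$. Fix a time $t$. The \emph{motion} $(Q,P)=H(q,p)$ is the value at time $t$ of the solution of
\begin{equation}\label{eqn:Ham}
\dot Q=\frac{\partial\cH}{\partial P},\qquad \dot P=-\frac{\partial\cH}{\partial Q}
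\end{equation}
that starts at $(q,p)$; in the Gaussian case below it exists for all times. The HMC operator acts on a density $\bbh$ by
\[
\cT\bbh(q)=\int_{\Real^d}\bbh(Q)\,\bbg(P)\,dp\,.
\]
By~\eqref{eqn:Ham} and the chain rule, $\cH$ is constant along solutions. Thus $\bbf(Q)\bbg(P)=\bbf(q)\bbg(p)$, and integration over $p$ gives
\begin{equation}\label{eqn:fixed}
\cT\bbf=\bbf\,.
\end{equation}

\subsection{The Gaussian case}

Let $\calg(d)$ be the family of Gaussian densities on $\Real^d$, with positive definite covariance matrices. For an integrable function $\bbh$ put $\varphi_\bbh(\xi)=\int e^{i\xi^\top q}\,\bbh(q)\,dq$. Recall that $\varphi_\bbh$ determines $\bbh$ almost everywhere, that it vanishes at infinity (the Riemann--Lebesgue lemma), and that
\begin{equation}\label{eqn:cf}
\varphi_\bbh(\xi)=\exp\left[i\xi^\top\mu_\bbh-\tfrac12\xi^\top\Sigma_\bbh\,\xi\right]
\qquad\text{for }\bbh\sim\Normal(\mu_\bbh,\Sigma_\bbh).
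\end{equation}

A \emph{GHMC operator} is an operator $\cT$ whose target $\bbf\sim\Normal(\mu_\bbf,\Sigma_\bbf)$ and auxiliary $\bbg\sim\Normal(\mu_\bbg,\Sigma_\bbg)$ belong to $\calg(d)$. We write
\[
F=\Sigma_\bbf^{-1},\qquad G=\Sigma_\bbg^{-1},\qquad
C=\cos\big(t\sqrt{GF}\big):=\sum_{n=0}^\infty\frac{(-t^2GF)^n}{(2n)!}\,.
\]

\begin{prop}[Backward motion]\label{prop:motion}
For GHMC the motion $(Q,P)=H(q,p)$ is an invertible affine map, and $q=CQ+b(P)$ for some function $b$ of $P$ alone.
\end{prop}

\begin{proof}
Equations~\eqref{eqn:Ham} read $\dot Q=G(P-\mu_\bbg)$ and $\dot P=-F(Q-\mu_\bbf)$, so their flow is affine and invertible. Take the two solutions that arrive at time $t$ at $(Q,P)$ and at $(0,P)$, and let $b(P)$ be the starting position of the second. The difference $u$ of their positions satisfies $\ddot u=-GFu$, $u(t)=Q$ and $\dot u(t)=0$. Hence $u(s)=\cos\big((t-s)\sqrt{GF}\big)Q$, and $q-b(P)=u(0)=CQ$.
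\end{proof}

\subsection{Invariance and contraction by cancellation}

We can now state the main result.

\begin{thm}\label{thm:main}
Every GHMC operator $\cT$ maps $\calg(d)$ into itself. If $\bbh\sim\Normal(\mu_\bbh,\Sigma_\bbh)$ belongs to $\calg(d)$, then $\hbbh=\cT\bbh\sim\Normal(\mu_{\hbbh},\Sigma_{\hbbh})$, where
\begin{equation}\label{eqn:main}
\mu_{\hbbh}-\mu_\bbf=C(\mu_\bbh-\mu_\bbf),\qquad
\Sigma_{\hbbh}-\Sigma_\bbf=C(\Sigma_\bbh-\Sigma_\bbf)C^\top .
\end{equation}
Suppose in addition, as in~\cite{LN}, that $\Sigma_\bbf$ and $\Sigma_\bbg$ commute, and let $D=t\sqrt{FG}$. Then $C=\cos D$ and $S=\sin D$ are symmetric, $C^2+S^2=I$, and
\begin{equation}\label{eqn:main2}
\mu_{\hbbh}=(I-C)\mu_\bbf+C\mu_\bbh,\qquad
\Sigma_{\hbbh}=C^\top\Sigma_\bbh C+S^\top\Sigma_\bbf S\,.
\end{equation}
In this case $0<C<I$ whenever $0<t<\pi/(2\|\sqrt{FG}\|)$, where $\|\cdot\|$ is the operator norm.
\end{thm}

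The proof rests on one identity, in which the input need not be Gaussian.

\begin{lem}[Ratio of characteristic functions]\label{lem:ratio}
For every GHMC operator $\cT$ and every probability density $\bbh$, the function $\cT\bbh$ is integrable and
\begin{equation}\label{eqn:ratio}
\frac{\varphi_{\cT\bbh}(\xi)}{\varphi_\bbf(\xi)}=\frac{\varphi_\bbh(C^\top\xi)}{\varphi_\bbf(C^\top\xi)}\,,\qquad \xi\in\Real^d .
\end{equation}
\end{lem}

\begin{proof}
By Proposition~\ref{prop:motion}, $dq\,dp=J\,dQ\,dP$ for a constant $J>0$. So $\bbh(Q)\bbg(P)$ is integrable in $(q,p)$, and Fubini's theorem applies. Substituting $q=CQ+b(P)$, we get
\[
\varphi_{\cT\bbh}(\xi)=\iint e^{i\xi^\top q}\,\bbh(Q)\bbg(P)\,dq\,dp
=\varphi_\bbh(C^\top\xi)\cdot\underbrace{J\int e^{i\xi^\top b(P)}\,\bbg(P)\,dP}_{w(\xi)}\,.
\]
The factor $w$ does not depend on $\bbh$. Taking $\bbh=\bbf$ and using~\eqref{eqn:fixed}, we find $w(\xi)=\varphi_\bbf(\xi)/\varphi_\bbf(C^\top\xi)$; the division is allowed because $\varphi_\bbf$ has no zeros.
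\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Inserting~\eqref{eqn:cf} into~\eqref{eqn:ratio} gives
\[
\varphi_{\cT\bbh}(\xi)=\exp\Big[i\xi^\top\big(\mu_\bbf+C(\mu_\bbh-\mu_\bbf)\big)
-\tfrac12\,\xi^\top\big(\Sigma_\bbf+C(\Sigma_\bbh-\Sigma_\bbf)C^\top\big)\xi\Big].
\]
The left side vanishes at infinity, so the symmetric matrix in the quadratic term is positive definite. Therefore $\cT\bbh$ is the Gaussian density with the parameters~\eqref{eqn:main}.

If the covariances commute, then $GF=FG$ is symmetric, positive definite and commutes with $\Sigma_\bbf$. Its functions $C$ and $S$ are thus symmetric, commute with $\Sigma_\bbf$, and satisfy $C^2+S^2=I$. Hence $\Sigma_\bbf-C\Sigma_\bbf C=S\Sigma_\bbf S$, and~\eqref{eqn:main2} is a rearrangement of~\eqref{eqn:main}. For $t$ in the stated range the eigenvalues of $D$ lie in $(0,\pi/2)$, so those of $C$ lie in $(0,1)$.
\end{proof}

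\begin{rem}[The cancelled factor]
The Jacobian of the motion, the dependence of the position on the momentum, and the integral over the auxiliary density are all contained in $w$. None of them had to be evaluated, because the single input $\bbh=\bbf$ determines $w$.
\end{rem}

\begin{rem}[The statement in~\cite{LN}]
The first formula of~\eqref{eqn:main2} is printed in~\cite[Theorem~1]{LN} with $\mu_\bbg$ in place of $\mu_\bbf$. This is a misprint, as the input $\bbh=\bbf$ shows. The other formula for the mean in that theorem, and the one in~\cite[Proposition~2]{LN}, agree with ours.
\end{rem}

\begin{cor}[Mixtures and iterations]
A GHMC operator maps mixtures of elements of $\calg(d)$ to such mixtures. If $C^n\to0$, in particular if $0<C<I$, then $\cT^n\bbh$ converges weakly to $\bbf$ for every probability density $\bbh$.
\end{cor}

\begin{proof}
By Tonelli's theorem $\cT$ commutes with mixing, which gives the first claim. Setting $\xi=0$ in~\eqref{eqn:ratio} shows that $\cT$ preserves probability densities. Iterating~\eqref{eqn:ratio}, we obtain $(\varphi_{\cT^n\bbh}/\varphi_\bbf)(\xi)=(\varphi_\bbh/\varphi_\bbf)\big((C^\top)^n\xi\big)\to1$, and L\'evy's continuity theorem applies.
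\end{proof}

\section{GHMC with Random Targets}
\label{sec:random}

This section passes from one step to a random sequence of steps. Sec.~\ref{sec:multi} corresponds to~\cite[Theorem~2]{LN} and Sec.~\ref{sec:uni} to~\cite[Theorem~3]{LN}. The method is the classical reversal of the order of random maps, see, e.g.,~\cite{diaconis}, and we claim no novelty for it.

\subsection{The multivariate case}
\label{sec:multi}

Fix the auxiliary $\bbg$ and an initial density $\bbh\in\calg(d)$. Let $(M_k,V_k,t_k)$, $k\ge1$, be independent and identically distributed, with $V_k$ positive definite and commuting with $\Sigma_\bbg$. Let $\cT_k$ be the GHMC operator with target $\Normal(M_k,V_k)$ and time $t_k$, and let $C_k$ be its cosine matrix. By Theorem~\ref{thm:main}, $\cT_k$ acts on the parameters as
\[
(\mu,\Sigma)\mapsto(C_k\mu+a_k,\;C_k\Sigma C_k+B_k),\qquad a_k=(I-C_k)M_k,\quad B_k=(I-C_k^2)V_k\,.
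\]
The $k$-th outcome $O_k$ is a random vector whose conditional density, given the targets and times, is $\cT_k\cdots\cT_1\bbh$. Put $\Pi_0=I$ and $\Pi_j=C_1\cdots C_j$.

\begin{asm}\label{asm:log}
Almost surely $0<C_1<I$, and $\ex[\log^+\|a_1\|]+\ex[\log^+\|B_1\|]<\infty$.
\end{asm}

\begin{thm}\label{thm:random}
Under Assumption~\ref{asm:log} the series
\[
\mu_\infty=\sum_{j=1}^\infty\Pi_{j-1}a_j\,,\qquad
\Sigma_\infty=\sum_{j=1}^\infty\Pi_{j-1}B_j\Pi_{j-1}^\top
\]
converge almost surely, and $O_k$ converges in distribution to the Gaussian mixture with characteristic function $\ex\exp\left[i\xi^\top\mu_\infty-\frac12\xi^\top\Sigma_\infty\xi\right]$.
\end{thm}

\begin{proof}
Reversing the order of the first $k$ steps does not change the law of $O_k$. The density $\cT_1\cdots\cT_k\bbh$ is Gaussian, with mean and covariance
\[
\Pi_k\mu_\bbh+\sum_{j=1}^k\Pi_{j-1}a_j\qquad\text{and}\qquad
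\Pi_k\Sigma_\bbh\Pi_k^\top+\sum_{j=1}^k\Pi_{j-1}B_j\Pi_{j-1}^\top .
\]
The strong law of large numbers gives $\limsup_j j^{-1}\log\|\Pi_j\|\le\ex[\log\|C_1\|]<0$ almost surely. The Borel--Cantelli lemma gives $j^{-1}(\log^+\|a_j\|+\log^+\|B_j\|)\to0$ almost surely. So $\Pi_k\to0$, the terms of both series decay geometrically, and the displayed parameters tend to $(\mu_\infty,\Sigma_\infty)$. By~\eqref{eqn:cf} and bounded convergence, the characteristic function of $O_k$ tends to the stated one.
\end{proof}

\begin{rem}[The moment condition]
Finite logarithmic moments of the increments are invoked in the proof of~\cite[Theorem~2]{LN}, although they are not listed in its assumption. Some such condition is needed. Take $d=1$, $C_k=\alpha\in(0,1)$, $V_k=1$ and $M_k\ge0$ with $\ex[\log^+M_1]=\infty$. By the second Borel--Cantelli lemma, $\alpha^jM_j>1$ infinitely often. The displayed means then tend to $+\infty$ while the variances stay bounded, so $O_k$ has no limit law.
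\end{rem}

\subsection{The univariate case}
\label{sec:uni}

When $d=1$, the time $t_k$ can be adapted to $V_k$ so that every $C_k$ equals a given $\alpha\in(0,1)$.

\begin{cor}[Characteristic function of the limit]
Let $d=1$ and $C_k=\alpha\in(0,1)$ for all $k$, and let Assumption~\ref{asm:log} hold, as it does when the targets are drawn from a finite set. Then the limit law of $O_k$ has the characteristic function
\[
\prod_{j=0}^\infty\ex\exp\left[i(1-\alpha)\alpha^j\xi M_1-\tfrac12(1-\alpha^2)\alpha^{2j}\xi^2V_1\right].
\]
\end{cor}

\begin{proof}
Here $\Pi_j=\alpha^j$, so the pairs $(\Pi_{j-1}a_j,\Pi_{j-1}^2B_j)$, $j\ge1$, are independent. The expectation in Theorem~\ref{thm:random} therefore factors for the partial sums, and bounded convergence gives the infinite product.
\end{proof}

\end{document}
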